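\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{^{\rm T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}

\begin{document}

\title{A Polynomial Gap between Convex and Weakly Convex Regularization in Sparse Logistic Regression}
\author{Claude}
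\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a weakly convex regularizer gives sparse logistic regression a polynomially faster error rate than any convex regularizer can. Suppose that $N$ Gaussian feature vectors in a high dimension $d$ are labeled by a $K$-sparse model, and let $\eps=K\log d/N$. For separable data, we show that every convex regularizer fixed in advance has worst-case test error at least of order $\eps^{2/3}$. No separability, symmetry, or smoothness is required of the regularizer, and the bound also holds for the hinge, squared hinge, exponential, and probit losses. In contrast, the minimax concave penalty attains the minimax rate $\eps$. More generally, at every signal strength $R\ge1$ the best convex regularizer estimates the direction of the model at the rate $\sqrt{\eps/R}+\eps^{2/3}$, and the best weakly convex one at the minimax rate $\sqrt{\eps/R}+\eps$. Both rates are exact up to constants. The iterative firm-shrinkage algorithm, with an explicit parameter schedule, reaches the minimax rate in polynomial time without knowing $R$.
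\end{abstract}

\section{Introduction}

Logistic regression learns a linear classifier from training pairs $(\bx^{(i)},y^{(i)})\in\reals^d\times\{0,1\}$, $i=1,\ldots,N$. Writing $\bz^{(i)}=(2y^{(i)}-1)\bx^{(i)}$, its negative log-likelihood is
\begin{equation}\label{loss}
l(\bt)=\sum_{i=1}^N\ell(\bt\T\bz^{(i)}),\qquad \ell(t)=\log(1+e^{-t}).
\end{equation}
When $d$ exceeds $N$ and few features are relevant, one adds a regularizer $J$ and solves
\begin{equation}\label{main}
\mbox{minimize}\quad l(\bt)+\beta J(\bt).
\end{equation}

The usual choice of $J$ is the $\ell_1$ norm. Shen and Gu \cite{ShenGu} proposed a weakly convex $J$ instead, together with an iterative firm-shrinkage algorithm (IFSA). Their theorems concern local optimality and convergence. The statistical benefit appears in their experiments, where the test error is lower than with the $\ell_1$ norm, most clearly when the labels have little noise.

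This leaves open how large the benefit is, and whether a better convex regularizer would remove it. Existing theory suggests that there is little to gain in the worst case. In sparse linear regression with Gaussian features, convex regularizers are minimax optimal \cite{BLT}. In sparse logistic regression, the standard bounds have the same order $\sqrt{K\log d/N}$ for convex and nonconvex regularizers \cite{vdG,Loh}. We show that when the signal is strong, nonconvexity changes the exponent of the rate.

We work with independent samples from the model
\begin{equation}\label{model}
\bx\sim\mathcal N({\bf 0},{\bf I}_d),\qquad \PP(y=1\mid\bx)=\sigma(R\,\bu\T\bx),\qquad \sigma(t)=\frac1{1+e^{-t}},
\end{equation}
where $\bu$ is a unit vector with at most $K$ nonzero entries and $R\in[1,\infty]$ is the signal strength. The value $R=\infty$ stands for the separable labels $y={\bf 1}(\bu\T\bx\ge0)$. We measure the error of $\bt$ by the angle $\err(\bt)$ between $\bt$ and $\bu$, with $\err({\bf 0})=\pi$. A nonzero $\bt$ disagrees with the Bayes classifier with probability $\err(\bt)/\pi$, which for separable data is its test error. Throughout, $\iota\in(0,1]$ is fixed and
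\begin{equation}\label{regime}
K\ge2,\qquad d\ge N^{1+\iota},\qquad \eps=\frac{K\log d}{N}\le\eps_0,
\end{equation}
where $\eps_0$ is a sufficiently small constant depending only on $\iota$.

\subsection{Contribution and outline}

The results of this work are as follows.
\begin{itemize}
\item Every convex regularizer has worst-case error at least of order $\sqrt{\eps/R}+\eps^{2/3}$. The regularizer may depend on $N$, $d$, $K$, and $R$, and may include constraints. The same holds for all the losses named in the abstract. This is our main result, and it is proved in section \ref{sec:lower}.
\item On a Euclidean ball, the $\ell_1$ norm attains this rate, so the exponent $2/3$ is exact. On a larger ball, the weakly convex function used in \cite{ShenGu} attains the minimax rate $\sqrt{\eps/R}+\eps$. Both are shown in section \ref{sec:upper}.
\item IFSA, started from zero with parameters that follow the norm of the iterate, attains the minimax rate for every $R$ in at most $\lceil\eps^{-2}\rceil$ iterations. This is shown in section \ref{sec:alg}.
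\end{itemize}
In particular, to reach test error $\eta$ on separable data within the regime \eqref{regime}, the best convex regularizer needs on the order of $K\log d/\eta^{3/2}$ samples, while a weakly convex one needs on the order of $K\log d/\eta$.

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, and $\|\bv\|_{(s)}$ is the Euclidean norm of the $s$ entries of $\bv$ that are largest in magnitude. The vector $\bv_T$ agrees with $\bv$ on the index set $T$ and vanishes elsewhere. We write $\Pi_\bu={\bf I}-\bu\bu\T$, and $\varphi$ is the standard normal density. A \emph{convex regularizer} is a proper, lower semicontinuous, convex function $J:\reals^d\to(-\infty,\infty]$ that does not depend on the data. The positive constants $c,C$ depend at most on $\iota$ and may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The constant $\eps_0$ is always chosen last. Making it small forces $N$, $d$, and $d/N$ to be large.

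\section{Related works}

\subsection{Limits of convex regularization}

The closest result is due to Celentano and Montanari \cite{CM}. They study least squares with $N$ proportional to $d$, and show that permutation invariant convex regularizers, under a width condition, can have a larger limiting risk than approximate message passing. Their gap is in the limiting value of the risk, whereas ours is in the exponent of the rate and requires no invariance. Bellec \cite{Bellec} gives lower bounds for convex regularized least squares in terms of the noise and the bias. For classification, Stojanovic, Donhauser, and Yang \cite{SDY} show that the maximum $\ell_1$-margin classifier has error of order $N^{-1/3}$, up to logarithms, even for sparse models. That result concerns a single estimator, and its rate is slower than what a tuned convex regularizer achieves.

Our proof uses the convex Gaussian min-max theorem \cite{Gordon,TOH}, which was applied to regularized logistic regression in \cite{SAH}. Usually the auxiliary problem given by that theorem is solved for a particular regularizer. We instead compare the auxiliary problems of different signals, in such a way that the regularizer cancels.

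\subsection{Nonconvex sparse logistic regression}

Error bounds are known for global minimizers \cite{ZZ} and local minimizers \cite{Loh} of nonconvex regularized problems. Oracle rates are known when the nonzero coefficients are large enough \cite{FXZ,WLZ}, and they improve on the $\ell_1$ rate by a logarithmic factor. These works treat the curvature of the loss as a constant, so they do not describe large $R$. Decreasing $\beta$ along the iterations, as we do in section \ref{sec:alg}, is the continuation idea used in \cite{WLZ}.

\subsection{Strong signals and one-bit compressed sensing}

Without sparsity, the dependence of the error on $R$ is studied in \cite{HM,KvdG,CLM,ChenM}. With sparsity, the convex program of Plan and Vershynin \cite{PV} is consistent at every signal strength. Matsumoto and Mazumdar \cite{MM} show that binary iterative hard thresholding \cite{JLBB} attains the rate $\sqrt{\eps/R}+\eps$ up to logarithmic factors. Thus the minimax rate is essentially known, and so is the fact that it can be reached efficiently. Our upper bounds show that it is reached by the regularized likelihood \eqref{main} itself, so that the gap is caused by the regularizer alone.

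\subsection{Weakly convex sparsity inducing function}

A function is weakly convex if adding a multiple of $\|\cdot\|^2$ makes it convex. Such functions were used for sparse recovery in \cite{ChenGu}. As in \cite{ShenGu}, we use the minimax concave penalty \cite{Zhang}
\begin{equation}\label{mcp}
J_\zeta(\bt)=\sum_{j=1}^dF(\theta_j),\qquad
F(t)=\begin{cases}|t|-\zeta t^2,&|t|\le 1/(2\zeta),\\ 1/(4\zeta),&|t|>1/(2\zeta).\end{cases}
\end{equation}
For $\zeta=1/(4\lambda)$, the proximal operator of $\lambda J_\zeta$ applies to each entry the firm shrinkage \cite{GB}
\begin{equation}\label{firm}
\prox_{\lambda F}(t)=\begin{cases}0,&|t|<\lambda,\\ 2(t-\lambda\,\mathrm{sign}(t)),&\lambda\le|t|\le2\lambda,\\ t,&|t|>2\lambda.\end{cases}
\end{equation}

\section{Sparse logistic regression with convex regularization}\label{sec:lower}

\subsection{The model and its minimax rate}

Under \eqref{model} we can write $\bz^{(i)}=\xi_i\bu+\Pi_\bu\bw^{(i)}$. Here $\bw^{(i)}\sim\mathcal N({\bf 0},{\bf I}_d)$, and $\xi_i$ is independent of it with density
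\begin{equation}\label{density}
2\varphi(t)\sigma(Rt)\le\min(1,e^{Rt}).
\end{equation}
This density does not depend on $\bu$ and is at least $\varphi(t)$ for $t>0$. Also $\xi_i^2$ has the $\chi^2_1$ distribution.

For a standard normal $G$, let $\kappa(r)=\E\sigma'(rG)$ and $\psi(r)=\E[G\sigma(rG)]$. Gaussian integration by parts gives $\psi(r)=r\kappa(r)$. The function $\kappa$ decreases on $[0,\infty)$, and the substitution $t=rG$ gives
\begin{equation}\label{kappa}
\kappa(r)\asymp\max(1,r)^{-1},\qquad \psi'(r)=\E[G^2\sigma'(rG)]\asymp\max(1,r)^{-3}.
\end{equation}
The population loss $L=\E l/N$ satisfies
\begin{equation}\label{pop}
L(\bt)=\E\log(1+e^{\|\bt\|G})-\psi(R)\bu\T\bt,\qquad \nabla L(\bt)=\kappa(\|\bt\|)\bt-\psi(R)\bu.
\end{equation}

Both lower bounds use the following signals. Put
\[
n=\lfloor K/2\rfloor,\qquad D=\lfloor\sqrt{d/N}\rfloor,\qquad \tau^2=n\log D,
\]
so that $\tau^2\asymp N\eps$ and $\tau^2\le N$. Form $\lfloor d/(2nD)\rfloor\ge ND/(4n)$ disjoint \emph{blocks} of coordinates, each consisting of $2n$ groups of size $D$. Within a block, let $\bv$ have exactly one entry $1/\sqrt n$ in each of the first $n$ groups and zeros elsewhere. Let $\bv'$ be formed in the same way from the last $n$ groups. For a small angle $\vartheta$, the set $\mathcal U$ consists of all vectors
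\[
\bu=\bv\cos\vartheta+\bv'\sin\vartheta
\]
obtained in this way from any block. We write $\bv'(\bu)$ for the second component. Signals with the same $\bv$ form a \emph{class}. The next bound is a standard application of Fano's inequality, and a version without sparsity is in \cite{HM}.

\begin{theorem}\label{thm:minimax}
For every estimator $\hat\bt$ there is a $K$-sparse unit vector $\bu$ such that $\err(\hat\bt)\ge c(\sqrt{\eps/R}+\eps)$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Let $\vartheta=c'(\sqrt{\eps/R}+\eps)$ with $c'$ small, let $\rho=\min(R,1/\vartheta)$, and draw $\bu$ uniformly from one class. The Kullback--Leibler divergence of one sample from the logistic model with parameter $\rho\bv$ is $L(\rho\bv)-L(R\bu)$, where $L(R\bu)=0$ if $R=\infty$. By \eqref{kappa} and \eqref{pop} it equals
\[
\psi(R)\rho(1-\cos\vartheta)+\int_\rho^R(\psi(R)-\psi(r))\,dr\le C\min(R\vartheta^2,\vartheta)\le Cc'\eps.
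\]
So the mutual information between $\bu$ and the data is at most $\tau^2/100$. If two signals of the class are within angle $\vartheta/4$ of the same vector, their second components agree in at least $n/2$ groups. Hence any vector is that close to at most a fraction $2^nD^{-n/2}\le e^{-\tau^2/4}$ of the class. Fano's inequality gives $\PP(\err(\hat\bt)\le\vartheta/4)\le(\tau^2/100+\log2)/(\tau^2/4)\le0.1$.
\end{proof}

\subsection{A lower bound for every convex regularizer}

In the rest of this section $\beta$ is absorbed into $J$.

\begin{theorem}\label{thm:barrier}
There are constants $c,C$ such that the following hold for every $R\in[C\eps^{-1/3},\infty]$.
\begin{enumerate}
\item[(a)] For every convex regularizer $J$ there is a $K$-sparse unit vector $\bu$ such that, with probability at least $0.9$, no minimizer $\hat\bt$ of $l+J$ satisfies $\err(\hat\bt)<c\eps^{2/3}$.
\item[(b)] There is one such $\bu$ with the following property. For any collection of at most $d^{cK}$ permutation invariant convex regularizers, with probability at least $0.9$ none of them has a minimizer with $\err(\hat\bt)<c\eps^{2/3}$.
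\item[(c)] Replace $\ell$ in \eqref{loss} by $\ell(t)=\int_t^\infty\omega$, where $\omega:\reals\to[0,\infty)$ is nonincreasing, log-concave, not identically zero, and tends to $0$ at $+\infty$. Then (a) holds for the minimizer of least norm, with the same constants.
\end{enumerate}
\end{theorem}

\begin{remark}
For $R<C\eps^{-1/3}$, Theorem \ref{thm:minimax} already gives a bound of order at least $\eps^{2/3}$. Hence every convex regularizer has worst-case error at least $c(\sqrt{\eps/R}+\eps^{2/3})$ for all $R\ge1$. Convex regularization stops benefiting from cleaner labels once $R$ reaches $\eps^{-1/3}$.
\end{remark}

\begin{remark}
Part (b) covers any rule, even one that knows $\bu$, for selecting among that many tuning parameters of the $\ell_1$ norm, the elastic net, or a sorted $\ell_1$ norm. Part (c) covers the hinge, squared hinge, exponential, and probit losses. The theorem does not cover regularizers or constraints built from the data, such as reweighted $\ell_1$ norms.
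\end{remark}

\begin{remark}
The exponent has an informal explanation. To hold the irrelevant coordinates at zero, the slope of the regularizer must exceed the noise in the gradient. By convexity the slope is at least as large on the relevant coordinates, and it pulls $\bt$ toward the origin. The loss can balance this pull only if a fraction $\eps^{1/3}$ of the samples carry weight in its gradient. The estimator then behaves as it would at signal strength $\eps^{-1/3}$.
\end{remark}

\subsection{Gaussian comparison and the sample weights}

We prove (a) and (b) for every \emph{regular} loss. By this we mean $\ell(t)=\int_t^\infty\omega$, where $\omega$ is a decreasing log-concave bijection from $\reals$ onto $(0,1)$ and $\int_{-\infty}^0(1-\omega)<\infty$. The logistic loss is regular. For a regular loss,
\[
\ell(t)=\max_{0\le a\le1}\{H(a)-at\},\qquad H(a)=\inf_t\{\ell(t)+at\},
\]
where $H$ is continuous and strictly concave on $[0,1]$ and $H'=\omega^{-1}$. Write $H(\ba)=\sum_iH(a_i)$. For $\bg\in\reals^d$ and $\bb\in\reals^N$, define
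\[
\Phi_\bu(\bt;\bg,\bb)=J(\bt)+\max_{\ba\in[0,1]^N}\Big\{H(\ba)-(\bu\T\bt)\,\bxi\T\ba-\|\Pi_\bu\bt\|\,\bb\T\ba-(\bg\T\Pi_\bu\bt)\|\ba\|\Big\}.
\]
When they are random, $\bg$ and $\bb$ are standard Gaussian and independent of each other and of $\bxi$.

\begin{lemma}\label{lem:cgmt}
Condition on $\bxi$. For every compact $\Theta\subset\reals^d$ and every real $t$,
\[
\PP\Big(\min_\Theta(l+J)\le t\Big)\le2\,\PP\Big(\min_\Theta\Phi_\bu\le t\Big).
\]
If $\Theta$ is also convex, the same holds with ``$\ge t$'' in both events.
\end{lemma}

\begin{proof}
We use the following theorem \cite[Theorem 3]{TOH}. Let $\bw$ and $\ba$ range over compact sets, let $Q$ be continuous, and let ${\bf G}$ be a standard Gaussian matrix. Put
\[
V=\min_\bw\max_\ba\{\ba\T{\bf G}\bw+Q(\bw,\ba)\},\qquad
V'=\min_\bw\max_\ba\{\|\bw\|\bb\T\ba+\|\ba\|\bg\T\bw+Q(\bw,\ba)\}.
\]
Then $\PP(V<t)\le2\PP(V'\le t)$. If the sets are convex and $Q$ is convex-concave, then also $\PP(V>t)\le2\PP(V'\ge t)$.

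For finite $J$, take $\bw=(\Pi_\bu+s\bu\bu\T)\bt$ with $s>0$ and $Q=J(\bt)+H(\ba)-(\bu\T\bt)\bxi\T\ba$, and let $s\to0$. Up to the signs of the Gaussian variables, $V$ and $V'$ converge to the two minima in the lemma. For general $J$, use its Moreau envelopes, which are finite and increase to $J$, so that the minima over $\Theta$ converge. A limit in $t$ removes the strict inequalities.
\end{proof}

The vector $\ba$ holds the weights of the samples in the gradient, and it has a special shape. For ${\bf t}\in\reals^N$ and $m\ge0$, the function $H(\ba)-{\bf t}\T\ba-m\|\ba\|$ has a unique maximizer. It lies in $(0,1)^N$, because $H'$ is infinite at both endpoints, and it satisfies
\[
\omega^{-1}(a_i)-\frac{m}{\|\ba\|}\,a_i=t_i.
\]
The inverse of a concave decreasing function is concave and decreasing. The left side is therefore concave and decreasing in $\log a_i$, and so $\log a_i$ is concave and decreasing in $t_i$. Thus
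\begin{equation}\label{shape}
a_i=f(t_i)\quad\mbox{for all $i$ and some }f\in\mathcal F,
\end{equation}
where $\mathcal F$ is the set of positive, strictly decreasing, log-concave functions on $\reals$. Every such function tends to $0$ at $+\infty$.

Let $\delta$ be a sufficiently small absolute constant. From now on set
\[
\gamma=\delta(\tau^2/N)^{1/3},\qquad \vartheta=\delta^2(\tau^2/N)^{2/3},\qquad p=e^{-\delta^2\tau^2},
\]
and assume $R\ge8/\gamma$. These choices give
\begin{equation}\label{scales}
4\vartheta\le\gamma,\qquad \gamma^{3/2}\sqrt N=\vartheta\sqrt{N/\gamma}=\delta^{3/2}\tau,\qquad \vartheta\sqrt N\le\delta^2\tau.
\end{equation}
In the two proofs below, the constants $c,C$ do not depend on $\delta$.

\begin{lemma}\label{lem:weights}
With probability at least $0.99$ over $(\bxi,\bb)$, we have $\|\bxi\|,\|\bb\|\le2\sqrt N$ and the following holds. For every $f\in\mathcal F$ and $\nu\in[0,4\vartheta]$, the vector with entries $a_i=f(\xi_i+\nu b_i)$ satisfies
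\begin{equation}\label{implication}
\bxi\T\ba\ge\tfrac12\tau\|\ba\|\quad\Longrightarrow\quad|\bb\T\ba|\le\tfrac15\tau\|\ba\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $k(t)=\#\{i:\xi_i\le t\}$. With probability at least $0.99$, the norm bounds and all of the following hold:
\begin{align}
&cNt\le\#\{i:\xi_i+4\vartheta|b_i|\le t\}\le k(t)\le CNt&&\mbox{for }t\in[\gamma,1],\label{e1}\\
&\textstyle\sum_i(1+b_i^2)\exp\big((4\vartheta|b_i|-\xi_i)/\gamma'\big)\le CN\gamma&&\mbox{for }\gamma'\in\{\gamma/4,\gamma,2\gamma\},\label{e2}\\
&\textstyle\big|\sum_{i:\xi_i\le t}b_i\big|\le\delta\tau\sqrt{k(t)}&&\mbox{for all }t,\label{e3}\\
&\textstyle\sum_i|b_i|\,{\bf 1}(|\xi_i-t|\le4\vartheta|b_i|)\le CN\vartheta&&\mbox{for all }t.\label{e4}
\end{align}
For \eqref{e1}, both counts have means of order $Nt$ by \eqref{density}. Apply Chebyshev's inequality at the points $2^j\gamma$ and use monotonicity. The failure probability is at most $C/(N\gamma)$.

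For \eqref{e2}, use Markov's inequality and $\E e^{-\xi_i/\gamma'}\le\gamma'+1/(R-1/\gamma')\le3\gamma$.

Given $\bxi$, the sums in \eqref{e3} form a Gaussian random walk. The maximal inequality on dyadic ranges of $k(t)$ bounds the failure probability by $2(1+\log_2N)e^{-\delta^2\tau^2/4}$. This is small because $\tau^2\ge c\log N$.

For \eqref{e4}, let $T_j=\sum_i|b_i|{\bf 1}(|\xi_i-j\vartheta|\le\vartheta+4\vartheta|b_i|)$, which bounds the sum when $|t-j\vartheta|\le\vartheta$. By \eqref{density}, $\E e^{T_j}\le e^{CN\vartheta}$, so $T_j>(C+1)N\vartheta$ has probability at most $e^{-N\vartheta}\le\exp(-\delta^2N^{1/3})$. Under the norm bounds only $|t|\le4\sqrt N$ matters, so a union bound applies.

Now let $q_i=\xi_i+\nu b_i$ and assume $\bxi\T\ba\ge\tau\|\ba\|/2$. We first show that $f(\gamma)\ge f(0)/e$. Otherwise log-concavity gives $f(t)\le f(\gamma)e^{1-t/\gamma}$ for $t\ge\gamma$. By \eqref{e1}, $\|\ba\|\ge cf(\gamma)\sqrt{N\gamma}$. By \eqref{e2}, $\sum_ie^{-q_i/(2\gamma)}\le CN\gamma$. Therefore
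\[
{\bf q}\T\ba\le\gamma\|\ba\|\sqrt{\#\{i:q_i\le\gamma\}}+f(\gamma)\sum_{q_i>\gamma}q_ie^{1-q_i/\gamma}\le C\gamma^{3/2}\sqrt N\|\ba\|.
\]
Since $|\nu\bb\T\ba|\le8\vartheta\sqrt N\|\ba\|$, \eqref{scales} gives $\bxi\T\ba\le C\delta\tau\|\ba\|$, a contradiction.

So the point $t_1$ with $f(t_1)=f(0)/e$ satisfies $t_1\ge\gamma$. Let $t_2=\min(t_1,1)\ge\gamma$. Log-concavity and \eqref{e1} give
\[
|f'(t)|\le\frac{f(0)}\gamma e^{-t/\gamma}\ \ (t<0),\qquad f(t)\le f(0)e^{1-t/t_1}\ \ (t\ge0),\qquad \|\ba\|\ge cf(0)\sqrt{Nt_2}.
\]
Moreover, $k(t)\le CN\gamma e^{4t/\gamma}$ for $t<0$ by \eqref{e2}, and $k(t)\le CNt_2(1+t/t_1)$ for $t\ge0$ by \eqref{e1}. Integration by parts gives $\int_0^\infty(1+t/t_1)|f'(t)|\,dt\le(1+e)f(0)$. Writing $f(\xi_i)=\int_{\xi_i}^\infty|f'|$ and using \eqref{e3}, we get
\[
\Big|\sum_ib_if(\xi_i)\Big|\le\delta\tau\int\sqrt{k(t)}\,|f'(t)|\,dt\le C\delta\tau f(0)\sqrt{Nt_2}\le C\delta\tau\|\ba\|.
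\]
Next, using \eqref{e4} for $t\ge0$, and the bound on $|f'|$ together with \eqref{e2} for $t<0$,
\[
\sum_i|b_i|\,|f(q_i)-f(\xi_i)|\le\int\sum_i|b_i|{\bf 1}(|\xi_i-t|\le4\vartheta|b_i|)\,|f'(t)|\,dt\le CN\vartheta f(0).
\]
The right side is at most $C\vartheta\sqrt{N/\gamma}\|\ba\|$. By \eqref{scales}, the two bounds add up to $|\bb\T\ba|\le C\delta\tau\|\ba\|$, which proves \eqref{implication}.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Call $\bxi$ \emph{good} if, given $\bxi$, the event of Lemma \ref{lem:weights} has probability at least $1/2$. Then $\bxi$ is good with probability at least $0.98$. Say that $J$ \emph{succeeds} if $l+J$ has a minimizer with $\err<\delta\vartheta/2$. This threshold is a constant multiple of $(\tau^2/N)^{2/3}\asymp\eps^{2/3}$. Fix a good $\bxi$, and let $U$ be the set of $\bu\in\mathcal U$ for which $J$ succeeds with conditional probability greater than $p$. We will show that
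\begin{equation}\label{claim}
|U|<0.04\,|\mathcal U|.
\end{equation}
Suppose that \eqref{claim} fails.

\emph{Step 1: optimal values.} Choose $\Lambda$ so large that, for every $\bu\in U$, the set
\[
\Theta_\bu=\{\bt:\|\bt\|\le\Lambda,\ \bu\T\bt\ge1/\Lambda,\ \|\Pi_\bu\bt\|\le\delta\vartheta\,\bu\T\bt\}
\]
contains a minimizer with probability at least $p$. Let $V_\bu$ be a median of the optimal value conditional on that event. On the event, the optimal value is the minimum over $\Theta_\bu$ and also the minimum over the ball of radius $\Lambda$. By Lemma \ref{lem:cgmt}, the event $\min_{\Theta_\bu}\Phi_\bu\le V_\bu$ has probability at least $p/4$, and so does
\[
\mathcal B_\bu=\{(\bg,\bb):\Phi_\bu(\bt;\bg,\bb)\ge V_\bu\mbox{ whenever }\|\bt\|\le\Lambda\}.
\]

Let $\mathcal A_\bu$ be the set of $(\bg,\bb)$ such that $\bg\T\bu\ge-2\delta\tau$, $\bg\T\bv'(\bu)\ge-2\delta\tau$, and
\begin{equation}\label{witness}
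\Phi_\bu(\bt;\bg,\bb)\le V_\bu\quad\mbox{and}\quad\bg\T\Pi_\bu\bt\ge0\qquad\mbox{for some }\bt\in\Theta_\bu.
\end{equation}
To bound its probability, fix $\bb$ and note that $\Phi_\bu$ is nonincreasing in $\bg\T\Pi_\bu\bt$. If some $\bt\in\Theta_\bu$ has $\Phi_\bu(\bt;{\bf 0},\bb)\le V_\bu$, then \eqref{witness} has probability at least $1/2$ over $\bg$. If not, the first inequality in \eqref{witness} implies the second. So \eqref{witness} has probability at least $p/8$, and $\PP(\mathcal A_\bu)\ge p/8-2p^2\ge p/10$.

\emph{Step 2: a signal with a large optimal value.} Call $\bu\in U$ \emph{low} if the signals $\tilde\bu\in U$ in its class with $V_{\tilde\bu}\le V_\bu$ make up less than $1\%$ of that class. Considering the low signal with the largest value in each class shows that low signals make up less than $1\%$ of $\mathcal U$. Among the other signals in $U$, let $\bu_*$ have the largest value, and call this value $V_*$.

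The set $U_*=\{\bu\in U:V_\bu\le V_*\}$ contains at least $1\%$ of the class of $\bu_*$ and at least $3\%$ of $\mathcal U$. Hence, in at least $2\%$ of the blocks, it contains at least $1\%$ of the signals. Put
\[
M=\lceil10^4N/\tau^2\rceil.
\]
There are at least $ND/(4n)$ blocks and $D$ is large, so we can pick $2M$ such blocks other than that of $\bu_*$. Let $U_1,\ldots,U_{2M}$ be the parts of $U_*$ in these blocks, and let $U_0$ be its part in the class of $\bu_*$.

\emph{Step 3: one noise vector for many signals.} Put $\bs(\bu)=\bv'(\bu)$ for signals in the class of $\bu_*$, and $\bs(\bu)=\bu$ for signals in other blocks. Define
\[
\mathcal G_m=\bigcup_{\bu\in U_m}\big(\mathcal A_\bu+(\tau\bs(\bu),{\bf 0})\big),\qquad m=0,\ldots,2M.
\]
Let $\mathbb Q_m$ be the law of $(\bg+\tau\bs(\bu),\bb)$, with $\bu$ uniform on the whole class if $m=0$ and on the whole block if $m\ge1$. Then $\mathbb Q_m(\mathcal G_m)\ge p/1000$. For independent copies $\bs,\tilde\bs$ of the shift,
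\[
\E\Big(\frac{d\mathbb Q_m}{d\PP}\Big)^2=\E\exp(\tau^2\bs\T\tilde\bs)\le\Big(1+\frac{e^{\tau^2/n}-1}D\Big)^n\le2^n.
\]
The first inequality is an equality for $m=0$. For $m\ge1$ it follows from the convexity of the exponential, since $\bs\T\tilde\bs$ is a convex combination of the overlaps of the two components. By the Cauchy--Schwarz inequality, $\PP(\mathcal G_m)\ge10^{-6}2^{-n}p^2\ge p^3$, as $D$ is large.

For a standard Gaussian vector $Z$ and any Borel set $\mathcal G$, we have $\E\exp(\mathrm{dist}(Z,\mathcal G)^2/4)\le1/\PP(\mathcal G)$ \cite{Maurey}. So for each of the sets $\mathcal G_m$ and $\mathcal B_{\bu_*}$, the pair $(\bg,\bb)$ is at distance less than $4\delta\tau$ from it with probability at least $1-p$. By Markov's inequality, this holds for at least $M$ of $\mathcal G_1,\ldots,\mathcal G_{2M}$ with probability at least $1-2p$.

Since $\bxi$ is good and $p$ is small, after relabeling the blocks we can fix one pair $(\bg,\bb)$ such that
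\begin{itemize}
\item the conclusion of Lemma \ref{lem:weights} holds;
\item $|\bg\T\bu_*|\le\delta\tau$ and $|\bg\T\bv'(\bu_*)|\le\delta\tau$;
\item its distance to each of $\mathcal B_{\bu_*},\mathcal G_0,\ldots,\mathcal G_M$ is less than $4\delta\tau$.
\end{itemize}
For $m=0,\ldots,M$ this gives $\bu_m\in U_m$ and $(\bg_m,\bb_m)\in\mathcal A_{\bu_m}$ with
\begin{equation}\label{close}
\|\bb-\bb_m\|\le4\delta\tau,\qquad\|\bg-\bg_m\|\le2\tau,\qquad\bg\T\bs(\bu_m)\ge(1-6\delta)\tau.
\end{equation}
Let $\bt_m=r_m(\bu_m+\bh_m)$, with $\bh_m\perp\bu_m$, be a point satisfying \eqref{witness} for $(\bg_m,\bb_m)$. Then $r_m>0$, $\|\bh_m\|\le\delta\vartheta$, and $\bg_m\T\bh_m\ge0$. For every $\ba\in[0,1]^N$,
\begin{equation}\label{each}
J(\bt_m)+H(\ba)-r_m\Big[\bxi\T\ba+\|\bh_m\|\bb\T\ba+\big(\bg_m\T\bh_m+4\delta\tau\|\bh_m\|\big)\|\ba\|\Big]\le V_*.
\end{equation}

\emph{Step 4: averaging.} For $0\le\mu\le\mu_0=\vartheta\sqrt M\le1$, put $\pi_0=1$ and $\pi_1=\cdots=\pi_M=\mu/M$. Define
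\[
\Gamma=\Big(\sum_m\frac{\pi_m}{r_m}\Big)^{-1},\qquad
\bt=\Gamma\sum_m\pi_m(\bu_m+\bh_m),\qquad
\bar h=\sum_m\pi_m\|\bh_m\|,\qquad
\bar g=\sum_m\pi_m\bg_m\T\bh_m.
\]
Then $\bar h\le2\delta\vartheta$ and $\bar g\ge0$. The point $\bt$ is a convex combination of the $\bt_m$ with weights $\Gamma\pi_m/r_m$. Since $J$ is convex, \eqref{each} gives, for every $\ba$,
\begin{equation}\label{avg}
J(\bt)+H(\ba)-\Gamma\Big[(1+\mu)\bxi\T\ba+\bar h\,\bb\T\ba+(\bar g+4\delta\tau\bar h)\|\ba\|\Big]\le V_*.
\end{equation}

We now regard $\bt$ as a candidate for the signal $\bu_*$. Let $r=\bu_*\T\bt/\Gamma$ and $h=\|\Pi_{\bu_*}\bt\|/\Gamma$. The vectors $\bu_1,\ldots,\bu_M$ are orthonormal and orthogonal to $\bu_*$. Also $\|\bu_0-\bu_*\|\le\sqrt2\,\vartheta$ and $\bu_*\T\bh_0=(\bu_*-\bu_0)\T\bh_0$. Hence
\begin{equation}\label{rh}
|r-1|\le2\vartheta(\vartheta+\mu),\qquad h\le\sqrt2\,\vartheta+\mu/\sqrt M+\bar h\le3\vartheta.
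\end{equation}
Since $\bu_0-\bu_*=(\bv'(\bu_0)-\bv'(\bu_*))\sin\vartheta$, \eqref{close} gives
\begin{align*}
\bg\T\Pi_{\bu_*}\bt/\Gamma
&=\bg\T(\bu_0-\bu_*)+\frac\mu M\sum_{m\ge1}\bg\T\bu_m+\sum_m\pi_m\bg\T\bh_m-(r-1)\bg\T\bu_*\\
&\ge(1-7\delta)\tau\sin\vartheta+(1-6\delta)\tau\mu+(\bar g-2\tau\bar h)-\delta\tau|r-1|\\
&\ge\bar g+(1-C\delta)\tau(\vartheta+\mu).
\end{align*}
Moving $(\bg,\bb)$ to a nearby point of $\mathcal B_{\bu_*}$ changes the expression maximized in $\Phi_{\bu_*}$ by at most $8\delta\tau\Gamma h\|\ba\|$. As $\|\bt\|\le\Lambda$, it follows that
\begin{equation}\label{cand}
V_*\le J(\bt)+\max_{\ba\in[0,1]^N}\Big\{H(\ba)-\Gamma\Big[r\,\bxi\T\ba+h\,\bb\T\ba+\big(\bar g+0.9\tau(\vartheta+\mu)\big)\|\ba\|\Big]\Big\}.
\end{equation}

\emph{Step 5: contradiction.} Let $\ba=\ba(\mu)$ be the maximizer in \eqref{cand}, and put
\[
X(\mu)=\bxi\T\ba/\|\ba\|,\qquad Y(\mu)=\bb\T\ba/\|\ba\|.
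\]
The maximizer is unique and nonzero, and the coefficients in \eqref{cand} are continuous in $\mu$, so $X$ is continuous. By \eqref{shape}, $a_i=f(\xi_i+\nu b_i)$ for some $f\in\mathcal F$, with $\nu=h/r\le4\vartheta$. Thus \eqref{implication} applies.

Compare \eqref{cand} with \eqref{avg} at this $\ba$. The terms $J(\bt)$, $H(\ba)$, $V_*$, and $\bar g$ cancel, leaving
\[
0.9\tau(\vartheta+\mu)\le(1+\mu-r)X+(\bar h-h)Y+4\delta\tau\bar h.
\]
By \eqref{scales}, \eqref{rh}, and $|X|\le2\sqrt N$, we have $|(1-r)X|\le4\delta^2\tau(\vartheta+\mu)$. Therefore
\begin{equation}\label{key}
0.8\tau(\vartheta+\mu)\le\mu X(\mu)+3\vartheta|Y(\mu)|\qquad\mbox{for all }\mu\in[0,\mu_0].
\end{equation}
At $\mu=0$ this gives $|Y|>\tau/5$, so $X(0)<\tau/2$ by \eqref{implication}. At $\mu=\mu_0$ we have $3\vartheta|Y|\le6\vartheta\sqrt N\le0.06\tau\mu_0$, so $X(\mu_0)>\tau/2$. Hence $X(\mu)=\tau/2$ for some $\mu$. There $|Y|\le\tau/5$, and the right side of \eqref{key} is at most $0.5\tau\mu+0.6\tau\vartheta$. This contradiction proves \eqref{claim}.

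\emph{Step 6: conclusion.} By \eqref{claim}, for $\bu$ uniform on $\mathcal U$ the probability of success is at most $0.02+0.04+p\le0.1$. This proves (a).

All signals in $\mathcal U$ are permutations of one another. So for a permutation invariant $J$, the set $U$ is either empty or all of $\mathcal U$, and by \eqref{claim} it is empty for good $\bxi$. For any $\bu\in\mathcal U$ and at most $p^{-1/2}$ such regularizers, the probability that one of them succeeds is at most $0.02+\sqrt p$. Since $\tau^2\asymp K\log d$, this proves (b).

For (c), convolve $\min(\omega,\omega(-j))$ with a centered Gaussian density of standard deviation $1/(j\omega(-j))$, for large $j$. Convolution preserves log-concavity, so the resulting loss $\ell_j$ is a positive multiple of a regular loss. Also $\ell_j\to\ell$ locally uniformly. Let $\bt_{j,s}$ be the unique minimizer for the loss $\ell_j$ and the regularizer $J+s\|\cdot\|^2$, where $s>0$. By strong convexity, as $j\to\infty$ it converges to the minimizer of $l+J+s\|\cdot\|^2$. As $s\to0$, the latter converges to the least norm minimizer of $l+J$, whenever a minimizer exists. The set $\{\err<\delta\vartheta/2\}$ is open, and for $\bu$ uniform on $\mathcal U$ each $\bt_{j,s}$ lies in it with probability at most $0.1$. Two applications of Fatou's lemma give (c).
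\end{proof}

\section{Sparse logistic regression with weakly convex regularization}\label{sec:upper}

We return to the logistic loss. The function $J_\zeta$ is bounded, so \eqref{main} may have no minimizer on separable data. As in \cite{Loh}, we add a norm constraint:
\begin{equation}\label{ball}
\mbox{minimize}\quad l(\bt)+\beta J(\bt)\qquad\mbox{subject to}\quad\|\bt\|\le\rho.
\end{equation}
For convex $J$ the constraint is part of a convex regularizer, so Theorem \ref{thm:barrier} applies to \eqref{ball}.

\subsection{Gradient and growth of the loss}

Fix a set $S$ of size $K$ containing the support of $\bu$. Let $\eps_s=s\log d/N$ and $\be(\bt)=\nabla l(\bt)/N-\nabla L(\bt)$, and define
\[
\mathcal T=\{r\bu+\bh:0\le r\le\min(4R,1/\eps),\ \|\bh\|\le1\}.
\]

\begin{lemma}\label{lem:grad}
With probability at least $1-1/d$, the following holds for all $K\le s\le d$ and all $s$-sparse $\bt\in\mathcal T$. With $\bar\rho=\max(1,\|\bt\|)$,
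\[
\|\be(\bt)\|_{(s)}+\bar\rho\,|\bu\T\be(\bt)|\le C\big(\sqrt{\eps_s/\bar\rho}+\eps_s\big).
\]
\end{lemma}

\begin{proof}
Fix $\bt=r\bu+\bh\in\mathcal T$, so that $\bar\rho\le r+1$. Let $\bv$ be a unit vector or the vector $\bar\rho\bu/16$. Then $-\bv\T\be(\bt)$ is a centered average of $N$ copies of $Z=\sigma(-\bt\T\bz)\bv\T\bz$. Since $\log\sigma$ is $1$-Lipschitz, for integers $j\ge2$ we have
\[
|Z|^j\le j!\,\sigma(-r\xi)\exp(|\bh\T\bz|+|\bv\T\bz|).
\]
Integrate over the Gaussian part of $\bz$, and use $\sigma(-rt)\sigma(Rt)\le e^{-r|t|/4}$. This gives
\[
\E|Z|^j\le Cj!\int\varphi(t)e^{2|t|-3r|t|/16}\,dt\le Cj!/\bar\rho.
\]
By Bernstein's inequality, $|\bv\T\be(\bt)|\le C(\sqrt{x/(N\bar\rho)}+x/N)$ with probability at least $1-2e^{-x}$.

Take $x$ to be a large multiple of $s\log d$. Apply a union bound over $s$, over a $d^{-4}$-net of the $s$-sparse points of $\mathcal T$, and over $\bv$ equal to $\bar\rho\bu/16$ or in a $1/2$-net of the unit sphere on each support of size $s$. For each $s$ there are at most $d^{Cs}$ choices. Finally, outside an event of probability $Ne^{-cd}$ we have $\max_i\|\bx^{(i)}\|^2\le2d$. Then $\be$ is $d$-Lipschitz, which extends the bound from the net.
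\end{proof}

\begin{lemma}\label{lem:growth}
On the event of Lemma \ref{lem:grad}, for each constant $A\ge1$ there are constants $c_A,C_A$ with the following property. Let $1/2\le\rho\le R/2$, and let $T\supset S$ have size $s$ with $\rho\eps_s\le c_A$. Put $\lambda=\sqrt{\log d/(N\rho)}$. For $\|\bt\|\le\rho$, write $r=\bu\T\bt$ and $\bh=\bt_T-r\bu$. Then
\[
\frac{l(\bt)-l(\rho\bu)}N\ge\frac{c(\rho-r)}{\rho^2}+A\lambda\sqrt s\,\|\bh\|-C_A\eps_s-C\lambda\big(\|\bt_{T^c}\|_1+s\|\bt_{T^c}\|_\infty\big),
\]
where $c$ and $C$ do not depend on $A$.
\end{lemma}

\begin{proof}
For $0<b\le1$, let $\bar\bh$ be the projection of $\bh$ onto the ball of radius $b$, and let $\bar\bt=\rho\bu+\bar\bh$. Both $\rho\bu$ and $\bar\bt$ are $s$-sparse points of $\mathcal T$. By convexity,
\[
l(\bt)-l(\rho\bu)\ge\nabla l(\rho\bu)\T\bar\bh+\nabla l(\bar\bt)\T(\bt-\bar\bt).
\]
Divide by $N$ and write $\nabla l/N=\nabla L+\be$. Let $\bar\kappa=\kappa(\|\bar\bt\|)$, so that $c/\rho\le\bar\kappa\le\kappa(\rho)$. By \eqref{pop}, the terms with $\nabla L$ add up to
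\[
(\psi(R)-\rho\bar\kappa)(\rho-r)+\bar\kappa b(\|\bh\|-b)_+\ge\frac{c(\rho-r)}{\rho^2}+\frac{cb}\rho(\|\bh\|-b).
\]
Here we used $r\le\rho$ and $\psi(R)-\psi(\rho)\ge c/\rho^2$.

For the terms with $\be$, split $\bt_{T^c}$ into groups of $s$ entries in decreasing order of magnitude. The norms of the groups sum to at most $\sqrt s\|\bt_{T^c}\|_\infty+\|\bt_{T^c}\|_1/\sqrt s$. By Lemma \ref{lem:grad}, these terms are at most
\[
C\lambda\sqrt s\Big(\frac{\rho-r}\rho+\|\bh\|\Big)+C\lambda\big(\|\bt_{T^c}\|_1+s\|\bt_{T^c}\|_\infty\big)
\]
in absolute value. Note that $\rho\lambda\sqrt s=\sqrt{\rho\eps_s}$, and choose $b=(A+C)\sqrt{\rho\eps_s}/c$. If $c_A$ is small, then $b\le1$ and $C\lambda\sqrt s/\rho\le c/(2\rho^2)$, which gives the claim.
\end{proof}

\subsection{Error of the global minimizers}

\begin{theorem}\label{thm:upper}
There are constants $B,c,C$ such that, with $\lambda=\sqrt{\log d/(N\rho)}$ and $\beta=BN\lambda$, each of the following holds with probability at least $1-2/d$, for any $K$-sparse unit vector $\bu$.
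\begin{enumerate}
\item[(a)] Let $\rho=\min(R/2,c/\eps)$ and $J=J_\zeta$ with $\zeta=1/(2\rho\lambda)$. Every global minimizer of \eqref{ball} satisfies
$\err(\hat\bt)\le C(\sqrt{\eps/R}+\eps)$.
\item[(b)] Let $\rho=\min(R/2,c\eps^{-1/3})$ and $J=\|\cdot\|_1$. Every minimizer of \eqref{ball} satisfies
$\err(\hat\bt)\le C(\sqrt{\eps/R}+\eps^{2/3})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) matches Theorem \ref{thm:minimax}, and part (b) matches the lower bound for convex regularizers. So the $\ell_1$ norm on a ball is the best convex regularizer up to a constant. For $R\ge1/\eps$ its worst-case error is still larger than that of $J_\zeta$ by a factor of order $\eps^{-1/3}$.
\end{remark}

\begin{proof}
Let $\bt$ be a minimizer. We only use that its objective value is no larger than that of $\rho\bu$. In the notation of Lemma \ref{lem:growth}, it suffices to prove
\begin{equation}\label{goal}
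\rho-r\le C\eps\rho^2,\qquad\|\bh\|+\|\bt_{T^c}\|\le C\sqrt{\rho\eps}.
\end{equation}
Indeed, $\rho\eps$ is small, so \eqref{goal} gives $r\ge\rho/2$ and $\err(\bt)\le C\sqrt{\eps/\rho}$. We choose $B$ first and then the constant in $\rho$.

(a) Let $T=S\cup\{j:|\theta_j|>\rho\lambda\}$ and $s=|T|$. Each coordinate in $T\setminus S$ contributes $(B/2)\log d$ to $\beta J(\bt)$, which is the largest value of $\beta F$. Each $j\notin T$ contributes at least $\beta|\theta_j|/2$. Hence
\begin{equation}\label{pen}
\frac{\beta}{N}\big(J(\bt)-J(\rho\bu)\big)\ge\frac B2\big(\eps_s-2\eps+\lambda\|\bt_{T^c}\|_1\big).
\end{equation}
By \eqref{density}, $\E e^{\ell(\rho\xi)}=1+\E e^{-\rho\xi}\le1+2/\rho$. So $l(\rho\bu)\le3N/\rho$ outside an event of probability $e^{-N/\rho}\le1/d$. Since $l(\bt)\ge0$, \eqref{pen} then gives $\rho\eps_s\le2\rho\eps+6/B$.

For large $B$ we can therefore apply Lemma \ref{lem:growth} with $A=1$. Adding \eqref{pen} and using $\lambda s\|\bt_{T^c}\|_\infty\le s\rho\lambda^2=\eps_s$, we obtain
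\[
\frac{c(\rho-r)}{\rho^2}+\lambda\sqrt s\,\|\bh\|+\Big(\frac B2-C\Big)\big(\eps_s+\lambda\|\bt_{T^c}\|_1\big)\le B\eps.
\]
Take $B\ge4C$. Since $\lambda\sqrt s\ge\sqrt{\eps/\rho}$ and $\|\bt_{T^c}\|^2\le\rho\lambda\|\bt_{T^c}\|_1$, this proves \eqref{goal}.

(b) Let $T$ consist of $S$ and the $K$ largest remaining coordinates of $\bt$, so that $s=2K$. Then $K\|\bt_{T^c}\|_\infty\le\|\bt_{S^c}\|_1$ and $\sqrt K\|\bt_{T^c}\|\le\|\bt_{S^c}\|_1$. Also
\[
\|\bt\|_1-\|\rho\bu\|_1\ge\|\bt_{S^c}\|_1-\sqrt K(\rho-r+\|\bh\|).
\]
Lemma \ref{lem:growth} with $A=B+1$ gives
\[
\Big(\frac c{\rho^2}-B\sqrt{\frac\eps\rho}\Big)(\rho-r)+\sqrt{\frac\eps\rho}\,\|\bh\|+(B-3C)\lambda\|\bt_{S^c}\|_1\le2C_A\eps.
\]
Take $B\ge3C+1$. Since $\rho^3\eps$ is small, the first coefficient is at least $c/(2\rho^2)$, and \eqref{goal} follows.
\end{proof}

\section{An iterative firm-shrinkage method with the minimax rate}\label{sec:alg}

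Theorem \ref{thm:upper}(a) refers to a global minimizer of a nonconvex problem, with parameters that depend on $R$. Neither is needed to reach its rate. We use the IFSA update of \cite{ShenGu},
\begin{equation}\label{ifsa}
\bt_{k+1}=\prox_{\alpha_k\beta_kJ_{\zeta_k}}\big(\bt_k-\alpha_k\nabla l(\bt_k)\big),
\end{equation}
with the schedule in Table \ref{tab:alg}. Each iteration costs $O(Nd)$ operations and one evaluation of the scalar function $\kappa$.

\begin{table}[ht]
\caption{Iterative firm-shrinkage with norm-dependent parameters.}\label{tab:alg}
\centering
\begin{tabular}{l}
\toprule
\textbf{Input}: training data, $\eps=K\log d/N$, constants $B$ and $c_*$.\\
\midrule
$k=0$, $\bt_0={\bf 0}$;\\
\textbf{Repeat}:\\
\quad $\rho_k=\max(1,\|\bt_k\|)$, \ $\lambda_k=B\sqrt{\rho_k\log d/N}$;\\
\quad $\alpha_k=1/(N\kappa(\|\bt_k\|))$, \ $\beta_k=\lambda_k/\alpha_k$, \ $\zeta_k=1/(4\lambda_k)$;\\
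\quad compute $\bt_{k+1}$ by \eqref{ifsa} and \eqref{firm}, and set $k=k+1$;\\
\textbf{Until} $\|\bt_k\|>c_*/\eps$ or $k\ge\eps^{-2}$.\\
\textbf{Output}: $\hat\bt=\bt_k$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:alg}
There are constants $B,c_*,C$ such that the following holds for any $K$-sparse unit vector $\bu$ and any $R\in[1,\infty]$. With probability at least $1-1/d$, all iterates in Table \ref{tab:alg} are $2K$-sparse and
\[
\err(\hat\bt)\le C\big(\sqrt{\eps/R}+\eps\big).
\]
\end{theorem}

\begin{remark}
The method uses $K$ only in its stopping rule, and it needs no lower bound on the nonzero entries of $\bu$. Nonconvexity enters the proof in \eqref{radial}. Firm shrinkage leaves large entries unchanged, so it shortens the iterate by only $O(\eps)$. Soft shrinkage can shorten it by an amount of order $\sqrt{\rho_k\eps}$, which cancels the growth of order $1/\rho_k$ once $\rho_k\asymp\eps^{-1/3}$.
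\end{remark}

\begin{proof}
Work on the event of Lemma \ref{lem:grad}, and let $r_k=\|\bt_k\|$. We show by induction that every iterate is a $2K$-sparse point of $\mathcal T$ with
\begin{equation}\label{inv}
\min(k\eps,R/4)\le r_k\le3R.
\end{equation}
This holds for $k=0$. Suppose that it holds at a step $k$ where the method has not stopped, so that $\rho_k\eps\le c_*$. By \eqref{pop},
\[
\bt_k-\alpha_k\nabla l(\bt_k)=t_k\bu+\bn,\qquad t_k=\frac{\psi(R)}{\kappa(r_k)}\asymp\rho_k,\qquad\bn=-\frac{\be(\bt_k)}{\kappa(r_k)}.
\]
Lemma \ref{lem:grad} gives $\|\bn\|_{(2K)}\le C_1\sqrt{\rho_k\eps}$ and $|\bu\T\bn|\le C_1\sqrt{\eps/\rho_k}$ for a constant $C_1$. Take $B=2C_1$. Then fewer than $K$ entries of $\bn$ reach $\lambda_k$ in magnitude, so $\bt_{k+1}$ is $2K$-sparse.

Write $\bt_{k+1}=t_k\bu+\bm\Delta$. The map \eqref{firm} does not increase magnitudes and moves each entry by at most $\lambda_k$. Hence
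\begin{equation}\label{delta}
\|\bm\Delta\|\le\|\bn\|_{(2K)}+\lambda_k\sqrt K\le C\sqrt{\rho_k\eps}.
\end{equation}
An entry $j\in S$ is moved only if $t_k|u_j|\le2\lambda_k+|n_j|$. Therefore
\begin{equation}\label{radial}
|\bu\T(\bm\Delta-\bn)|\le\frac{\lambda_k}{t_k}\big(2K\lambda_k+\sqrt K\|\bn_S\|\big)\le C\eps.
\end{equation}
We also have $0\le r_{k+1}-t_k-\bu\T\bm\Delta\le\|\bm\Delta\|^2/(2t_k)\le C\eps$. Combining these bounds,
\begin{equation}\label{pert}
|r_{k+1}-t_k|\le C\sqrt{\eps/\rho_k}\le C\sqrt{c_*}/\rho_k.
\end{equation}

Next, $t_k-r_k=(\psi(R)-\psi(r_k))/\kappa(r_k)$. Since $\psi$ increases and $\kappa$ decreases, $t_k$ lies between $r_k$ and $R$. By \eqref{kappa} there is a constant $c_1\in(0,1/2]$ such that
\[
t_k-r_k\ge c_1/\rho_k\quad\mbox{if }r_k\le R/2,\qquad t_k-r_k\le-c_1/\rho_k\quad\mbox{if }r_k\ge2R.
\]
Choose $c_*\le c_1/2$ so small that \eqref{pert} is at most $c_1/(2\rho_k)$, \eqref{delta} is at most $1$, and $t_k\le1/\eps$. As $t_k\le3R$, we get $\bt_{k+1}\in\mathcal T$.

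If $r_k\le R/2$, then $r_{k+1}\ge r_k+c_1/(2\rho_k)\ge r_k+\eps$. Otherwise $r_{k+1}\ge R/2-1/4\ge R/4$. If $r_k\le2R$, then $r_{k+1}\le2R+1/4$. Otherwise $r_{k+1}\le r_k$. This proves \eqref{inv} for $k+1$.

Finally, let $\bt_{k+1}$ be the output. The stopping rule and \eqref{inv} give $r_{k+1}\ge\min(R/4,c_*/\eps)$, and \eqref{pert} gives $r_{k+1}\le C\rho_k$. By \eqref{delta},
\[
\err(\bt_{k+1})\le\arcsin\frac{\|\bm\Delta\|}{t_k}\le C\sqrt{\eps/\rho_k}\le C\big(\sqrt{\eps/R}+\eps\big).\qedhere
\]
\end{proof}

\section{Conclusion and future work}

We determined, up to constants, the best error rates of convex and of weakly convex regularization in high dimensional sparse logistic regression with Gaussian features. The two rates agree up to signal strength $\eps^{-1/3}$. Beyond it, the worst-case error of every convex regularizer stays at least of order $\eps^{2/3}$, while the minimax concave penalty and iterative firm-shrinkage follow the minimax rate down to $\eps$. This is consistent with the experiments in \cite{ShenGu}, where the advantage of weak convexity is largest at low noise.

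Our lower bound relies on Gaussian comparison, and extending it to other feature distributions is open. It would also be of interest to find the exact constants, and to treat dimensions smaller than those in \eqref{regime}.

\end{document}
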